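# THE COST OF AN INEXACT PROJECTION: A SHARP TRANSITION AT TOLERANCE TWO

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, the worst-case number of linear minimizations needed to compute one inexact projection with relative tolerance $\tau>0$ onto a bounded closed convex set, when the dimension is unrestricted. Let $\kappa\ge2$ bound the ratio of the diameter of the set to the distance between the exact projection and the reference point. The number is of order $\kappa^2/\tau$ for $\tau\le2$, and of order $\log(1+(\tau-2)\kappa^2)/\log(\tau-1)$ for $\tau>2$. One deterministic algorithm, which combines the Frank–Wolfe method with a search for a farthest point, attains both bounds. The matching lower bounds hold for all randomized methods.

**Keywords.** Farthest point; Frank–Wolfe method; Inexact projection; Oracle complexity; Variational inequalities.

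**2020 Mathematics Subject Classification.** 65K10, 90C25, 90C60.

## 1. Introduction

Let $D$ be a nonempty, bounded, closed and convex set in a real Hilbert space $\mathbb H$, with metric projection $\mathscr P_D$. Projection methods for the variational inequality

$$\text{find } x^*\in D \text{ with } \langle \mathscr F(x^*),x-x^*\rangle\ge0\quad \forall x\in D$$

repeatedly project a point $u=z-\lambda\mathscr F(z)$ onto $D$. To save work, one may accept any element of the *inexact projection*

$$\mathscr P_D^{\tau,z}(u)=\{w\in D:\ \langle u-w,v-w\rangle\le\tau\|w-z\|^2\ \ \forall v\in D\}.\tag{1.1}$$

Relative criteria of this kind appear in gradient projection methods [1, 5] and extragradient methods [4]. Thanh and Anh [16] use (1.1) in a viscosity version of Tseng's method, with $\tau<1/2$. They motivate it by its low cost, and they state a Frank–Wolfe procedure that computes it from linear minimizations over $D$ for arbitrary $\tau>0$ and $z\in\mathbb H$. They do not estimate that cost.

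Write $d=\operatorname{diam}D$ and $r=\|\mathscr P_D(u)-z\|$, and suppose that $r>0$ and $d\le\kappa r$ with $\kappa\ge2$. For a variational inequality, $r$ is the natural residual at $z$, so $\kappa$ is large near a solution. The classical analysis of the Frank–Wolfe method [6, 11, 14] gives $O(\kappa^2)$ linear minimizations for each fixed $\tau$.

Lower bounds for an *absolute* error go back to Jaggi [11] and Lan [13]. Grimmer and Liu [8] treat strongly convex sets, and Weibel, Gaillard, Koolen and Taylor [17] treat randomized online methods. These results do not determine the cost of (1.1), because its right-hand side depends on the output: a method may move away from $z$ to enlarge its own allowance. Logarithmic bounds are available for general convex minimization, but with factors that depend on the dimension [9]. Other comparisons of projection with linear minimization are made in [3, 10, 18].

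This leads to the following question: *How large must the tolerance be before an inexact projection becomes cheap?*

The answer is that it must exceed $2$. Put

$$\Gamma(\tau,\kappa)=\begin{cases}\kappa^2/\tau, & 0<\tau\le2,\\[1mm] \dfrac{\log(1+(\tau-2)\kappa^2)}{\log(\tau-1)}, & \tau>2.\end{cases}\tag{1.2}$$

We prove the following, with constants independent of $\tau$ and $\kappa$.

- Every point of $D$ that is *farthest* from $2z-u$ is an inexact projection with tolerance $2$ (Lemma 3.1).
- A deterministic algorithm finds a point of (1.1) with $O(\Gamma(\tau,\kappa))$ linear minimizations in any Hilbert space, without knowing $d$ or $r$ (Theorem 3.1). For fixed $\tau>2$, this improves $O(\kappa^2)$ to $O(\log\kappa)$.
- In sufficiently high dimension, every randomized method needs $\Omega(\Gamma(\tau,\kappa))$ linear minimizations in the worst case (Theorem 4.1). This includes $\tau=2$ and the whole transition as $\tau\downarrow2$.

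For small $\tau$, the lower bound comes from the familiar simplex example of [11, 13]. Near $\tau=2$ it needs a new construction, which hides the nearest point and the farthest points at the same time.

The paper is arranged as follows.

- Section 2 fixes the oracle model and recalls the Frank–Wolfe estimates.
- Section 3 presents the algorithm and bounds its cost.
- Section 4 proves the lower bounds.
- Section 5 gives examples and the consequences for variational inequalities.

## 2. Preliminaries

A *linear minimization oracle* for $D$ is a map $\mathscr L$ with $\mathscr L(c)\in\operatorname{argmin}\{\langle c,v\rangle:v\in D\}$ for each $c\in\mathbb H$. Define the gap

$$g_D(y)=\max_{v\in D}\langle u-y,v-y\rangle=\langle u-y,\mathscr L(y-u)-y\rangle .$$

A point $y\in D$ belongs to (1.1) exactly when $g_D(y)\le\tau\|y-z\|^2$. One oracle call tests this.

Throughout, $\tau>0$, $\kappa\ge2$, and logarithms are natural. We call $(D,u,z)$ a *$\kappa$-instance* if $r>0$ and $d\le\kappa r$. A *method* knows $\mathbb H,u,z,\tau,\kappa$ and accesses $D$ only through $\mathscr L$. Its queries and its output are arbitrary measurable functions of a random seed and the earlier answers.

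**Definition 2.1.** $N(\tau,\kappa)$ is the least integer $T$ with the following property. In every Euclidean space, some method making at most $T$ calls returns a point of $\mathscr P_D^{\tau,z}(u)$ with probability at least $1/2$, for every $\kappa$-instance and every oracle for it.

The procedure in [16] is the Frank–Wolfe method with exact line search.

**Procedure 2.1.** Start from $y^0\in D$. At step $k$, compute $v^k=\mathscr L(y^k-u)$. Return $y^k$ if $g_D(y^k)\le\tau\|y^k-z\|^2$. Otherwise, let $y^{k+1}$ be the point of the segment $[y^k,v^k]$ nearest to $u$.

**Lemma 2.1.**

(i) *If $y\in D\setminus\mathscr P_D^{\tau,z}(u)$, then $r^2<(1+\tau^{-1/2})^2g_D(y)$.*

(ii) *The point $a=\mathscr L(z-u)$ satisfies $\|a-z\|\ge r$.*

*Proof.* Let $p=\mathscr P_D(u)$, so that $\langle u-p,v-p\rangle\le0$ for all $v\in D$. Then
$$g_D(y)\ge\langle u-y,p-y\rangle\ge\|p-y\|^2 .$$
Together with $g_D(y)>\tau\|y-z\|^2$ and $r\le\|p-y\|+\|y-z\|$, this gives (i).

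Next, $\langle u-z,a-p\rangle\ge0\ge\langle u-p,a-p\rangle$. Hence $\langle p-z,a-p\rangle\ge0$, which gives (ii). □

The next lemma is the standard gap estimate (compare [11]), combined with Lemma 2.1. We need it with a bound on the search directions in place of the diameter.

**Lemma 2.2.** *Let $m\ge2$ be even. Suppose that Procedure 2.1 rejects $y^0,\dots,y^{m-1}$ and that $\|v^k-y^k\|^2\le B$ for $k<m$. Then*
$$mr^2<5(1+\tau^{-1/2})^2B .$$

*Proof.* Put $h_k=\frac12\|y^k-u\|^2-\frac12\|\mathscr P_D(u)-u\|^2$. Convexity gives $0\le h_k\le g_D(y^k)$. For $k<m$, the line search gives
$$h_{k+1}\le h_k-\gamma g_D(y^k)+\tfrac12\gamma^2B\qquad\forall\gamma\in[0,1].$$
Taking $\gamma=2/(k+2)$, we obtain $h_k\le2B/(k+2)$ for $1\le k\le m$ by induction. Now take $\gamma=2/m$ and sum over $m/2\le k<m$. This yields
$$\min_{k<m}g_D(y^k)\le h_{m/2}+B/m\le5B/m .$$
Lemma 2.1(i) completes the proof. □

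## 3. The Algorithm and Its Complexity

Let $\bar u=2z-u$ be the reflection of $u$ in $z$. The number $2$ enters through the following identity.

**Lemma 3.1.** *For all $y,v\in\mathbb H$,*
$$2\langle u-y,v-y\rangle=4\|y-z\|^2+\|v-\bar u\|^2-\|y-\bar u\|^2-\|v+y-2z\|^2.\tag{3.1}$$
*In particular, every point of $D$ farthest from $\bar u$ belongs to $\mathscr P_D^{2,z}(u)$.*

*Proof.* After a translation, $z=0$ and $\bar u=-u$. Both sides of (3.1) then equal $2\langle u,v-y\rangle-2\langle y,v\rangle+2\|y\|^2$. If $y$ is a farthest point and $v\in D$, the right-hand side is at most $4\|y-z\|^2$. □

Farthest points are hard to find in general. However, when $\tau>2$, (3.1) shows that each failed test supplies a point that is substantially farther from $\bar u$. We therefore run two sequences.

**Algorithm 3.1** (NFPA – Nearest and Farthest Point Algorithm)

**Initialization:** Compute $a=\mathscr L(z-u)$. Set $x^0=y^0=a$ and $k=0$.

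**Step 1** (*towards $u$*). Compute $v^k=\mathscr L(y^k-u)$. If $g_D(y^k)\le\tau\|y^k-z\|^2$, return $y^k$. Otherwise, let $y^{k+1}$ be the point of $[y^k,v^k]$ nearest to $u$.

**Step 2** (*away from $\bar u$*). Compute $s^k=\mathscr L(x^k-u)$. If $g_D(x^k)\le\tau\|x^k-z\|^2$, return $x^k$. Otherwise, let $x^{k+1}$ be a point of $\{x^k,s^k,v^k\}$ farthest from $\bar u$.

**Step 3.** Replace $k$ by $k+1$ and repeat from Step 1.

**Remark 3.1.** Unit Frank–Wolfe steps are a known tool for maximizing a convex function [12, 15]. Here, however, $s^k$ is the Frank–Wolfe vertex for *minimizing* the distance to $u$. It is the failure of the test that forces the distance to $\bar u$ to grow. The candidate $v^k$ is included to obtain the sharp bound as $\tau\downarrow2$.

For the analysis, translate so that $z=0$, and put
$$\Psi(x)=\|x\|^2-2\langle u,a-x\rangle,\qquad M_k=\Psi(x^k).$$
An iteration is *completed* if it reaches Step 3.

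**Lemma 3.2.** *The sequence $\{M_k\}$ is nondecreasing, and*
$$r^2\le\|a\|^2\le M_k\le\|x^k\|^2\le(r+d)^2.\tag{3.2}$$
*If iteration $k$ is completed, then*
$$\|v^k-y^k\|^2\le16M_{k+1}.\tag{3.3}$$
*If, in addition, $\tau=2+\delta$ with $\delta>0$, then*
$$M_{k+1}\ge(1+2\delta)M_k.\tag{3.4}$$

*Proof.* The function $\Psi$ differs from $\|\cdot-\bar u\|^2$ by a constant. Hence
$$M_{k+1}=\max\{M_k,\Psi(s^k),\Psi(v^k)\}.$$
Since $a$ maximizes $\langle u,\cdot\rangle$ on $D$, we have $\Psi\le\|\cdot\|^2$ on $D$. Also $M_0=\|a\|^2$. With Lemma 2.1(ii), this proves (3.2).

The inequality $\|y^k-u\|\le\|a-u\|$ gives $\|y^k\|^2\le\|a\|^2-2\langle u,a-y^k\rangle\le\|a\|^2$. By the choice of $v^k$,
$$\langle u,a-v^k\rangle\le\langle y^k,a-v^k\rangle\le\|a\|^2+\|a\|\|v^k\|.$$
Therefore $M_{k+1}\ge\Psi(v^k)\ge(\|v^k\|-\|a\|)^2-3\|a\|^2$. Since $\|a\|^2\le M_{k+1}$, we get $\|v^k\|\le3\sqrt{M_{k+1}}$, and (3.3) follows.

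Finally, (3.1) and the rejection of $x^k$ give
$$\Psi(s^k)-\Psi(x^k)\ge2g_D(x^k)-4\|x^k\|^2>2\delta\|x^k\|^2\ge2\delta M_k .$$
This proves (3.4). □

**Theorem 3.1.** *On every $\kappa$-instance in a real Hilbert space, Algorithm 3.1 returns a point of $\mathscr P_D^{\tau,z}(u)$. The number $K$ of completed iterations satisfies*
$$K\le1+5(1+\tau^{-1/2})^2\kappa^2.\tag{3.5}$$
*If $\tau=2+\delta$ with $\delta>0$, then also*
$$K\le2\Big\lceil\frac1\delta\Big\rceil+\frac{\log(1+270\,\delta\kappa^2)}{\log(1+2\delta)}.\tag{3.6}$$
*The number of oracle calls is at most $2K+3\le C\,\Gamma(\tau,\kappa)$, where $C$ is an absolute constant.*

*Proof.* Lemma 2.2 with $B=d^2$ gives termination and (3.5).

Let $\delta>0$ and $m=2\lceil1/\delta\rceil$. To prove (3.6), we may assume $K\ge m$. By (3.3), Lemma 2.2 applies with $B=16M_m$. Since $(1+\tau^{-1/2})^2<3$,
$$M_m>\frac{mr^2}{240}\ge\frac{r^2}{120\,\delta}.$$
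By (3.2), $M_K\le\frac94\kappa^2r^2$. Now (3.4) yields $(1+2\delta)^{K-m}<270\,\delta\kappa^2$, which proves (3.6).

It remains to compare these bounds with $\Gamma$, which is always at least $1$.

- If $\tau\le2$, then (3.5) gives $K\le1+30\Gamma$.
- If $0<\delta\kappa^2\le1$, then $\Gamma\ge\kappa^2\log2$, and (3.5) again suffices.
- If $\delta\kappa^2>1$, then $1/\delta\le\Gamma/\log2$. The last term of (3.6) is at most $270\,\Gamma$, by Bernoulli's inequality. □

## 4. Matching Lower Bounds

We first reduce the lower bound to a geometric statement. The random rotation in the proof comes from [2, 19]. The small ball and the shrinking of successive levels are devices of Weibel et al. [17].

**Lemma 4.1.** *Let $Y_0\subset\dots\subset Y_n=Y$ be Euclidean spaces, let $\Pi_k$ be the orthogonal projection onto $Y_k$, and let $u\in Y_0$. Let $V_1,\dots,V_{n+1}\subset Y$ be nonempty compact sets such that*
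$$V_k\subset Y_k\quad(k\le n),\qquad \Pi_kV_l\subset\Pi_kV_{k+1}\quad(0\le k<l\le n+1).\tag{4.1}$$
*Put*
$$Q=\operatorname{conv}(\{0\}\cup V_1\cup\dots\cup V_{n+1}),\qquad Q^-=\operatorname{conv}(\{0\}\cup V_1\cup\dots\cup V_n).$$
*If $\operatorname{diam}Q<\kappa\|\mathscr P_Q(u)\|$ and $Q^-\cap\mathscr P_Q^{\tau,0}(u)=\emptyset$, then $N(\tau,\kappa)>n$.*

*Proof.* Let $Y'=Y\oplus\mathbb Re$ with $\|e\|=1$, and regard each $\Pi_k$ as acting on $Y'$. Put $\varrho=1+\max_{v\in Q}\|v\|$. For $0<\eta<1/(2n+2)$, set $\gamma=\eta^3/(3\varrho)$ and
$$W_k=(1-k\eta)V_k\quad(k\le n),\qquad W_{n+1}=(1-(n+1)\eta)(V_{n+1}+\eta e).$$
Let $\mathbb H=Y_0\oplus\mathbb R^J$ with $J>\dim Y'$, and let $\mathbb B$ be its closed unit ball. Let $U:Y'\to\mathbb H$ be the identity on $Y_0$ and a uniformly random linear isometric embedding of $Y'\ominus Y_0$ into $\mathbb R^J$. Take $z=0$ and
$$D=\operatorname{conv}\big(\eta^2\mathbb B\cup UW_1\cup\dots\cup UW_{n+1}\big).$$
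The constants in $O(\cdot)$ below do not depend on $\eta$, $J$ or $U$. Call $c\in\mathbb H$ *$k$-blind* if $\|(I-\Pi_k)U^*c\|\le\gamma\|c\|$.

*The instance.* The Hausdorff distance between $D$ and $UQ$ is $O(\eta)$. Hence $p=\mathscr P_D(u)$ and $p'=\mathscr P_{UQ}(u)=U\mathscr P_Q(u)$ satisfy
$$\|p-p'\|^2=\langle u-p,p'-p\rangle+\langle u-p',p-p'\rangle\le O(\eta).$$
So $(D,u,0)$ is a $\kappa$-instance when $\eta$ is small.

Suppose that $w\in D$ is $n$-blind, that is, $|\langle w,Ue\rangle|\le\gamma\|w\|$. Write $w$ as a convex combination of generators of $D$, with total weight $s$ on $UW_{n+1}$. Then $s\eta/2-\eta^2\le\gamma\varrho$, so $s=O(\eta)$. Thus $w$ is within $O(\eta)$ of $UQ^-$, and
$$g_D(w)-\tau\|w\|^2\ge\min_{y\in Q^-}\big(g_Q(y)-\tau\|y\|^2\big)-O(\eta).$$
The minimum is positive by compactness. Fix $\eta$ so small that we have a $\kappa$-instance and that no $n$-blind vector lies in $\mathscr P_D^{\tau,0}(u)$.

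*The oracle.* Put $\mathscr L(0)=0$. For $c\ne0$, let $b=-U^*c/\|c\|$, and select the first largest number in the list
$$\eta^2,\quad\max_{W_1}\langle b,\cdot\rangle,\quad\dots,\quad\max_{W_{n+1}}\langle b,\cdot\rangle .$$
If it is the first entry, return $-\eta^2c/\|c\|$. Otherwise, return $Uv$, where $v$ is the lexicographically first maximizer in the selected set. This is an oracle for $D$. For $k\le n$, let $\mathscr L_k$ be the same rule with the list cut after $W_k$. It depends on $U$ only through $U|_{Y_k}$.

We claim that $\mathscr L(c)=\mathscr L_{k+1}(c)$ if $k<n$ and $c\neq0$ is $k$-blind. Let $l>k+1$, and let $(1-l\eta)v\in W_l$ satisfy $(1-l\eta)\langle b,v\rangle\ge\eta^2$. By (4.1), some $v'\in V_{k+1}$ has $\Pi_kv'=\Pi_kv$. Then $|\langle b,v-v'\rangle|\le2\varrho\gamma$, and so
$$(1-(k+1)\eta)\langle b,v'\rangle\ge(1-l\eta)\langle b,v\rangle+\eta^3-2\varrho\gamma>(1-l\eta)\langle b,v\rangle .$$
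Hence $W_l$ is not selected, which proves the claim.

*The run.* Consider a method with at most $n$ calls, padded to exactly $n$. Answer its queries $c_0,\dots,c_{n-1}$ by $\mathscr L_1,\dots,\mathscr L_n$, respectively, and let $c_n$ be its output. Then $c_k$ depends only on the seed and on $U|_{Y_k}$.

Conditionally on these data, $U$ sends each unit vector of $Y'\ominus Y_k$ to a uniform unit vector in a subspace of dimension at least $J-\dim Y'$. Markov's inequality gives
$$\mathbb P(c_k\text{ is not }k\text{-blind})\le\frac{\dim Y'}{\gamma^2(J-\dim Y')}.$$
For large $J$, with probability at least $2/3$, every $c_k$ is $k$-blind. On that event, the run coincides with the run against $\mathscr L$, and its output is wrong. Hence, for some fixed $U$, the method succeeds with probability at most $1/3$. □

The sets $V_k$ will be built from vectors that carry prices. The price will become an extra coordinate, along which $u$ is large.

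**Definition 4.1.** A *chain of length $n\ge1$* consists of Euclidean spaces $\{0\}=X_0\subset\dots\subset X_n=X$, with orthogonal projections $\Pi_k$, and nonempty compact sets $A_1,\dots,A_{n+1}\subset X\times[0,\infty)$. We put $A_0=\{(0,0)\}$ and call $(v,\pi)\in A_k$ an *atom of level $k$* with *price* $\pi$. We require:

- $(C_1)$ if $(v,\pi)\in A_k$ and $k\le n$, then $v\in X_k$;
- $(C_2)$ if $(v,\pi)\in A_l$ and $0\le k<l-1$, then some $(v',\pi')\in A_{k+1}$ has $\Pi_kv'=\Pi_kv$ and $\pi'\le\pi$.

The *radius* of the chain is the largest $\|v\|$ among its atoms. A *mixture* is a finitely supported random triple $(\ell,v,\pi)$ with $(v,\pi)\in A_\ell$. For a mixture, put
$$w=\mathbb Ev,\qquad t=\mathbb P(\ell\ge1),\qquad t'=\mathbb P(\ell=n+1),$$
and define its *excess* by
$$\mathcal E=\mathbb E\pi+\max_{(v',\pi')\in A_{n+1}}\{-\langle w,v'\rangle-\pi'\}-(\tau-1)\|w\|^2.\tag{4.2}$$
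The chain has *margin* $\sigma>0$ if $\mathcal E\ge\sigma$ whenever $t=1$ and $t'=0$. It is *$(\sigma,\Lambda)$-stable* if $\mathcal E\ge\sigma(t^2-\Lambda^2t'^2)$ for every mixture.

**Lemma 4.2.** *Suppose that a chain of length $n$ has radius at most $R$ and margin $\sigma$. If $\kappa^2\ge11\tau R^2/\sigma$, then $N(\tau,\kappa)>n$.*

*Proof.* Let $\bar\pi$ be the largest price. Put
$$r_0=\sqrt{\sigma/(2\tau)},\qquad\varrho^2=R^2+r_0^2+1,\qquad H=\bar\pi+3\varrho^2 .$$
For $M\ge H$, set $Y_k=X_k\times\mathbb R^2$, $u=(0,0,M)$, and
$$V_k=\big\{(v,\,r_0,\,(H-\beta)/M):\ (v,\pi)\in A_k,\ \pi\le\beta\le\bar\pi\big\}.$$
Conditions $(C_1)$ and $(C_2)$ give (4.1). Let $Q_0=\operatorname{conv}(V_1\cup\dots\cup V_{n+1})$. Every $x\in Q_0$ satisfies $\|x\|\le\varrho$ and $\langle u,x\rangle\ge3\varrho^2$.

For $x\in Q_0$, the function $s\mapsto\|sx-u\|^2$ is strictly decreasing on $[0,1]$. So $\mathscr P_Q(u)\in Q_0$, and $\|\mathscr P_Q(u)\|\ge r_0$. Since $\kappa\ge2$, for large $M$ we have
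$$(\operatorname{diam}Q)^2\le4R^2+r_0^2+\frac{H^2}{M^2}\le\Big(\frac8{11}+\frac14\Big)\kappa^2r_0^2+\frac{H^2}{M^2}<\kappa^2r_0^2 .$$

A point of $Q^-$ has the form $sx$ with $s\in[0,1]$ and $x\in\operatorname{conv}(V_1\cup\dots\cup V_n)$. The first component of $x$ is the mean $w$ of a mixture with $t=1$, $t'=0$ and $\langle u,x\rangle\le H-\mathbb E\pi$. Let $(v',\pi')$ attain the maximum in (4.2). Put $x'=(v',r_0,(H-\pi')/M)$ and
$$\varphi(s)=\langle u-sx,x'-sx\rangle-\tau\|sx\|^2 .$$
On $[0,1]$ we have $\varphi'(s)=-\langle u,x\rangle-\langle x,x'\rangle+2(1-\tau)s\|x\|^2\le0$. Hence
$$\varphi(s)\ge\varphi(1)\ge\mathcal E-\tau r_0^2-(\tau+1)\frac{H^2}{M^2}\ge\frac\sigma2-(\tau+1)\frac{H^2}{M^2}.$$
This is positive for large $M$, so Lemma 4.1 applies. □

Stable chains can be joined at geometrically increasing scales. This produces the logarithm in (1.2).

**Lemma 4.3.** *Suppose that a chain of length $n$ and radius at most $R$ is $(\sigma,\Lambda)$-stable, with $\Lambda\ge2$. Then for every integer $m\ge1$ there is a chain of length $mn$, radius at most $\Lambda^mR$ and margin $\sigma$.*

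*Proof.* Work in $X^m$. For $0\le i<m$ and $0\le k\le n$, the subspace of index $in+k$ is $X^i\times X_k\times\{0\}^{m-i-1}$. The new atoms have the form
$$\Big((\Lambda^jv_j)_{j=0}^{m-1},\ \sum_{j=0}^{m-1}\Lambda^{2j}\pi_j\Big),$$
where the components $(v_j,\pi_j)$ are atoms of the given chain. At level $in+k$, with $1\le k\le n$, component $j$ has level $n+1$ for $j<i$, level $k$ for $j=i$, and level $0$ for $j>i$. At level $mn+1$, all components have level $n+1$.

Condition $(C_1)$ and the radius bound are immediate. For $(C_2)$, let $0\le k<n$ and take an atom of level greater than $in+k+1$. Its $i$th component has level greater than $k+1$. Replace that component by the atom of level $k+1$ supplied by $(C_2)$, and replace all later components by $(0,0)$. The projection of index $in+k$ is unchanged, and the price does not increase.

A mixture for the new chain induces a mixture in each component, with data $t_j,t_j',\mathcal E_j$. By construction, $t_0=t$, $t_{j+1}=t_j'$ and $t'_{m-1}=t'$. The maximum in (4.2) splits over the components, so
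$$\mathcal E=\sum_j\Lambda^{2j}\mathcal E_j\ge\sigma\sum_j\big(\Lambda^{2j}t_j^2-\Lambda^{2j+2}t_j'^2\big)=\sigma(t^2-\Lambda^{2m}t'^2).$$
Taking $t=1$ and $t'=0$ finishes the proof. □

We now give the main construction. Each short atom of intermediate level carries a new coordinate direction, which makes it costly to mix such atoms into a vector near zero. Each long atom of intermediate level ends in a half-filled block, and an atom of the last level can fill that block.

**Lemma 4.4.** *Let $n\ge1$, $\sigma=1/(3200n)$ and $\tau\le2+\sigma$. There is a $(\sigma,2)$-stable chain of length $n$ and radius at most $\sqrt2$.*

*Proof.* Put $\zeta=1/200$ and $\alpha=\sqrt{\zeta/n}$, so that $\alpha^2=16\sigma$. Identify $\mathbb R^k$ with $\operatorname{span}\{e_1,\dots,e_k\}\subset\mathbb R^n$, where $\mathbb R^0=\{0\}$. Let
$$X=(\mathbb R^n)^{n+1},\qquad X_k=(\mathbb R^k)^{k+1}\times\{0\}^{n-k}.$$
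For $1\le\ell\le n+1$, the atoms of level $\ell$ are indexed by the vectors $y\in\mathbb R^{\ell-1}$ with $\|y\|\le1$. They are
$$v=(y+q,\ \alpha\chi_1y,\ \dots,\ \alpha\chi_ny),\qquad\pi=\frac{\|y\|^2}{16},$$
where
$$\chi_i=\begin{cases}1,&i<\ell,\\ 1/2,&i=\ell,\\ 0,&i>\ell,\end{cases}\qquad q=\begin{cases}\frac14(1-\|y\|)e_\ell,&\ell\le n,\\ 0,&\ell=n+1.\end{cases}$$
At level $0$ we set $y=q=0$ and $\chi_i=0$.

Condition $(C_1)$ holds, and $\|v\|^2\le1+\zeta\le2$. For $(C_2)$, let $\ell>k+1$ and let $y'$ be the projection of $y$ onto $\mathbb R^k$. The atom of level $k+1$ indexed by $y'$ has no larger price. Both atoms project onto $(y',\alpha y',\dots,\alpha y',0,\dots,0)\in X_k$.

Take a mixture. Write $w=(w_0,\dots,w_n)$, $\omega=\|w_0\|$ and $S=(\mathbb E\|y\|^2)^{1/2}$. For $f\in\mathbb R^n$ with $\|f\|\le1$, insert in (4.2) the atom of level $n+1$ indexed by $-f$. This gives
$$\mathcal E\ge\frac{S^2-\|f\|^2}{16}+\langle w_0,f\rangle+\alpha\sum_{i=1}^n\langle w_i,f\rangle-(1+\sigma)\|w\|^2.\tag{4.3}$$

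**Case 1.** Suppose $\omega\le1/4$, and take $f=4w_0$. Since $\|w_i\|\le\alpha S$ for $i\ge1$,
$$\begin{aligned}\mathcal E&\ge\frac{S^2}{16}+3\omega^2-4\zeta S\omega-2(\omega^2+\zeta S^2)\\&\ge\Big(\frac1{16}-4\zeta\Big)S^2+(1-2\zeta)\omega^2\ge\frac{S^2+\omega^2}{32}.\end{aligned}$$
The coordinates of $\mathbb Eq$ add up to at least $(t-t'-S)/4$. Also $\|\mathbb Eq\|=\|w_0-\mathbb Ey\|\le\omega+S$. By the Cauchy–Schwarz inequality,
$$0\le t-t'\le S+4\sqrt n\,(\omega+S)\le5\sqrt n\,(\omega+S).$$
Thus $(t-t')^2\le50n(S^2+\omega^2)$, and
$$\mathcal E\ge2\sigma(t-t')^2\ge\sigma(t^2-2t'^2).$$

**Case 2.** Suppose $\omega>1/4$. Take $f=w_0/\omega$ and put $\theta=\mathbb E(1-\langle y,f\rangle)$. The integrand is at least $1-\|y\|\ge0$. It follows that
$$\theta\ge1-t,\qquad1-S^2\le2\theta,\qquad\omega=1-\theta+\mathbb E\langle q,f\rangle\le1-\tfrac34\theta .$$
Therefore
$$\frac{S^2-1}{16}+\omega(1-\omega)\ge-\frac\theta8+\frac{3\theta}{16}=\frac\theta{16}.\tag{4.4}$$
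For $i\ge1$, we have $\alpha\langle w_i,f\rangle\ge\alpha^2(\mathbb E\chi_i-\theta)$ and $\|w_i\|^2\le\alpha^2\mathbb E\chi_i^2$. The sum $\sum_i(\chi_i-\chi_i^2)$ equals $1/4$ when $1\le\ell\le n$, and vanishes otherwise. Hence
$$\sum_{i=1}^n\big(\alpha\langle w_i,f\rangle-\|w_i\|^2\big)\ge4\sigma(t-t')-\zeta\theta.\tag{4.5}$$
Combine (4.3)–(4.5) with $\|w\|^2\le2$ and $\frac1{16}-\zeta\ge4\sigma$. We obtain
$$\mathcal E\ge4\sigma(1-t)+4\sigma(t-t')-2\sigma=\sigma(2-4t')\ge\sigma(1-4t'^2).$$

In both cases, $\mathcal E\ge\sigma(t^2-4t'^2)$. □

Away from $\tau=2$, simpler chains suffice. The first one below is the simplex example of [11, 13].

**Lemma 4.5.**

(i) *If $\tau\le1/2$, then for every $n\ge1$ there is a chain of length $n$, radius $1$ and margin $1/(2n)$.*

(ii) *If $\tau\ge2$, there is a $(1,\tau^3)$-stable chain of length $1$ and radius at most $\tau^2$.*

*Proof.* (i) Take $X_k=\mathbb R^k$, $A_k=\{(e_k,0)\}$ for $1\le k\le n$, and $A_{n+1}=\{(0,0)\}$. Conditions $(C_1)$ and $(C_2)$ are clear. If $t=1$ and $t'=0$, then $\mathcal E=(1-\tau)\|w\|^2\ge1/(2n)$.

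(ii) Take $X=\mathbb R$, $A_1=\{(1,0)\}$ and $A_2=\{(0,0),(-\tau-1,0)\}$. This is a chain of radius $\tau+1\le\tau^2$. Every mixture satisfies
$$1\ge w\ge t-(\tau+2)t'\ge-(\tau+1)t'.$$
With $w_+=\max\{w,0\}$, we get
$$\begin{aligned}\mathcal E=(\tau+1)w_+-(\tau-1)w^2&\ge2w_+^2-(\tau-1)(\tau+1)^2t'^2\\&\ge t^2-\big[2(\tau+2)^2+(\tau-1)(\tau+1)^2\big]t'^2 .\end{aligned}$$
The bracket is at most $8\tau^2+\frac94\tau^3\le\tau^6$. □

**Theorem 4.1.** *There are absolute constants $c,C>0$ such that*
$$c\,\Gamma(\tau,\kappa)\le N(\tau,\kappa)\le C\,\Gamma(\tau,\kappa)\qquad\text{for all }\tau>0,\ \kappa\ge2 .$$
*The lower bound holds even if the method is promised that $z\in D$.*

*Proof.* The upper bound is Theorem 3.1. Write $N=N(\tau,\kappa)$ and $\delta=\tau-2$. All instances used below have $z\in D$.

First, $N\ge1$. Indeed, take $z=0$, $u=(1,1,1)$ and $D=[0,e_i]\subset\mathbb R^3$ for $i=1,2,3$. These are $\kappa$-instances, and $0$ is not an inexact projection for any of them. The three sets (1.1) are therefore disjoint, so a method making no calls succeeds with probability at most $1/3$ on one of them.

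Next, put $b=3200$. For integers $m,n\ge1$, Lemmas 4.2–4.4 show that
$$N>mn\quad\text{whenever}\quad bn\delta\le1\ \text{ and }\ \kappa^2\ge66\,b\,4^mn.\tag{4.6}$$
If a floor in Case 1 or Case 2 vanishes, the stated bound follows from $N\ge1$.

**Case 1.** Let $\tau\le1/2$. Apply Lemmas 4.2 and 4.5(i) with $n=\lfloor\kappa^2/(22\tau)\rfloor$. They give $N\ge\Gamma/22$.

**Case 2.** Let $\tau>1/2$ and $\delta\kappa^2\le264$. This includes $1/2<\tau\le2$. Apply (4.6) with $m=1$ and $n=\lfloor\kappa^2/(264b)\rfloor$ to get $N\ge\kappa^2/(264b)$. This suffices because $\Gamma\le2\kappa^2$, where for $\delta>0$ we use Bernoulli's inequality.

**Case 3.** Let $\delta\kappa^2>264$ and $\delta\le1/b$. Take $n=\lfloor1/(b\delta)\rfloor\ge1/(2b\delta)$. Let $m\ge1$ be the largest integer with $66\cdot4^m\le\delta\kappa^2$. Then (4.6) applies, and
$$\log(1+\delta\kappa^2)\le(m+5)\log4\le9m .$$
Since $\log(1+\delta)\ge\delta/2$, we obtain $\Gamma\le18m/\delta\le36\,b\,mn<36\,bN$.

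**Case 4.** Let $\delta>1/b$. By Lemmas 4.2, 4.3 and 4.5(ii), $N>m$ whenever $m\ge1$ and $\kappa^2\ge11\tau^{6m+5}$. Taking $m=N$ shows that $\kappa^2<11\tau^{6N+5}\le\tau^{15N}$. Consequently,
$$\Gamma\le1+\frac{\log\kappa^2}{\log(\tau-1)}\le N\Big(1+\frac{15\log\tau}{\log(\tau-1)}\Big).$$
The last factor is bounded on $\tau\ge2+1/b$. This completes the proof. □

## 5. Examples and Applications

**Example 5.1.** Let $D$ be the unit $\ell_1$-ball of $\mathbb R^n$, let $z=0$, and let $u=\frac sn(1,\dots,1)$ with $0<s\le1$. Then $d=2$ and $r=\|u\|=s/\sqrt n$. If $w\in D$ has a zero coordinate $w_j$, testing with $e_j$ gives
$$g_D(w)\ge\frac sn-\langle u-w,w\rangle\ge\Big(\frac1s-\frac14\Big)r^2.\tag{5.1}$$

(i) *Procedure 2.1 has quadratic worst-case cost for every fixed $\tau$.* Take $s=1/(4\tau+1)$, $y^0=z$, and an oracle that returns vertices. Then $\|y^k-u\|\le r$, so $\|y^k\|\le2r$. Moreover, $y^k$ has at most $k$ nonzero coordinates. By (5.1), the procedure needs at least
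$$n=\frac{(d/r)^2}{4(4\tau+1)^2}$$
steps. For fixed $\tau>2$, Algorithm 3.1 is therefore exponentially faster in the worst case.

(ii) *Sparsity also changes at $\tau=2$.* For $\tau\ge2$, Lemma 3.1 shows that a vertex of $D$ is an inexact projection. Now let $\tau<2$ and $s=(2-\tau)^2/9$. If $w\in\mathscr P_D^{\tau,0}(u)$, testing with $v=-w$ gives $(2-\tau)\|w\|\le2r$. Hence
$$\tau\|w\|^2<\frac{8r^2}{(2-\tau)^2}\le\Big(\frac1s-\frac14\Big)r^2 .$$
By (5.1), all $n$ coordinates of every inexact projection are nonzero.

**Example 5.2.** Let $D\subset\mathbb R^n$ have all its extreme points on a sphere centered at the origin, and let $\mathscr L$ return extreme points. Nuclear-norm balls and Birkhoff polytopes are such sets. On the sphere, the squared distance to a given point is affine, a fact used for nearest extreme points in [7]. Hence $\mathscr L(2z-u)$ is a point of $D$ farthest from $2z-u$. By Lemma 3.1, a single call suffices for every $\tau\ge2$.

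**Remark 5.1.** The algorithms of [16] choose $y^k\in\mathscr P_D^{\varepsilon_k,w^k}(w^k-\lambda_k\mathscr Fw^k)$ with $\varepsilon_k<1/2$. Assume that $D$ is bounded, that $\varepsilon_k>0$, and that the residual
$$r_k=\|w^k-\mathscr P_D(w^k-\lambda_k\mathscr Fw^k)\|$$
lies in $(0,d/2]$. By Lemma 2.2, Procedure 2.1 performs this step with $O(d^2/(\varepsilon_kr_k^2))$ calls. Every pair $(u,z)$ arises from a constant mapping $\mathscr F$. So, by Theorem 4.1, no other inner solver in this oracle model improves the dimension-free worst-case order for a single step. This would remain true if the convergence theory were extended to all tolerances up to $2$.

The cheap tolerances, however, cannot simply be inserted in those algorithms. Take $D=[-1,1]$ and $\mathscr F(x)=x$. If $\varepsilon_k\ge2$, Lemma 3.1 permits $y^k\in\{-1,1\}$ at every step, although the only solution is $0$.

## 6. Conclusion

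Over bounded closed convex sets in unrestricted dimension, one inexact projection costs $\Theta(\Gamma(\tau,\kappa))$ linear minimizations in the worst case. For fixed $\tau$, this cost is quadratic in $\kappa$ up to and including $\tau=2$, and logarithmic beyond it. Randomization changes it by at most a constant factor.

The hard instances use a large dimension and a large value of $\|u-z\|$, and the bounds concern a single projection. We have not determined the cost when these two quantities are restricted, or when a sequence of projections shares its oracle answers.
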